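\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,geometry,hyperref}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EFCT}{\mathrm{E[FCT]}}
\newcommand{\Fb}{\bar F}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\eop}{\hfill$\square$}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\title{SRPT vs fairness when arrivals wait for completions:\\ optimality and sharp insensitive bounds for single class traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical theory of shortest remaining processing time first (SRPT) scheduling assumes that arrivals do not depend on the scheduler. This paper develops the theory for a link in closed loop, where flow sizes are i.i.d.\ and a source emits its next flow some time after the previous one completes. We show that SRPT remains optimal for $N$ identical clients, and for Poisson arrivals of bursts of geometric length. For $N$ clients with exponential inactivity intervals, we place its mean completion time between two explicit, sharp bounds that involve the size distribution only through its mean, and we compute it exactly when that distribution has no atoms. The largest factor by which any scheduler can improve on processor sharing (PS) in this model is asymptotic to $\sqrt{8N/\pi}/\ln N$. With exponential intervals, SRPT does not converge to PS as geometric bursts grow long, contrary to a prediction of Roberts and Rossi. For back-to-back flows in bursts of highly variable length, however, SRPT can be infinitely worse than PS at any load.
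\end{abstract}

\section{Introduction}

The case for size-based scheduling rests on three facts about the shortest remaining processing time first (SRPT) policy. It is optimal for any given arrival sequence \cite{Schrage1968}. Its mean flow completion time (FCT) under Poisson arrivals is known exactly \cite{Schrage1966}. And that mean obeys bounds that do not depend on the shape of the size distribution \cite{Wierman2005}. All three suppose that arrivals are unaffected by service.

Roberts and Rossi \cite{Roberts2022} point out that datacenter traffic is different. Flows come in \emph{bursts}, each flow waiting for its predecessor to finish, so that the scheduler shapes its own input. They compare SRPT with processor sharing (PS) in the closed and partly-open models of Schroeder, Wierman and Harchol-Balter \cite{Schroeder2006}. Knowing of no useful analysis of SRPT in either model, they use simulation. They predict that the advantage of SRPT vanishes for long bursts, and they count predictable performance as an argument for PS in the closed model.

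The objective of this paper is to supply the missing theory for a single link with i.i.d.\ flow sizes. We obtain a closed-loop counterpart of each of the three facts.
\begin{itemize}
\item SRPT is optimal in the closed model, and in the partly-open model with geometric bursts (Theorem \ref{th:opt}).
\item In the closed model with exponential inactivity intervals, we find the best and the worst mean FCT of SRPT over all size distributions of given mean, for every number of clients and every load (Theorem \ref{th:bounds}). This is the main result. It determines the most that any scheduler can gain over PS in that model (Corollary \ref{cor:price}).
\item In the same model, a finite system of differential equations gives the exact mean FCT for any size distribution without atoms (Theorem \ref{th:exact}).
\end{itemize}
We then show that the predicted convergence to PS fails for geometric bursts with exponential intervals (Theorem \ref{th:long}). The concern about bursts is nevertheless justified. When flows follow each other without a pause and burst lengths are sufficiently variable, the mean FCT of SRPT can be infinite with just one class of traffic (Theorem \ref{th:variable}).

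The next section presents the models and the optimality result. Sec.~\ref{sec:closed} treats the closed model and Sec.~\ref{sec:partly} the partly-open model. All proofs are in the appendix.

\section{Closed-loop traffic}

\subsection{Queuing models}

The link has unit capacity. Flow sizes are positive and i.i.d., with distribution $F$ of mean 1. No higher moment is required. We write $\Fb=1-F$. When a flow completes, its source is inactive for an interval before emitting the next one. Intervals are i.i.d.\ with finite mean $z$. Sizes, intervals, burst lengths and burst arrivals are mutually independent.

In the \emph{closed} model, $N$ clients, initially inactive, emit flows forever. If $\theta$ is the long-run rate of completions, Little's law gives
\begin{equation}\label{eq:littleclosed}
\EFCT=N/\theta-z .
\end{equation}
In the \emph{partly-open} model, bursts arrive at an initially empty system as a Poisson process of rate $\nu$. Burst lengths are i.i.d.\ copies of an integer $K\ge1$ of mean $m$, and the load is $\rho=\nu m\in(0,1)$. The first flow of a burst starts on its arrival. If $L$ is the number of bursts in progress, active or not,
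\begin{equation}\label{eq:littlepartly}
\EFCT=\E[L]/\rho-(1-1/m)z .
\end{equation}

A \emph{scheduler} may use the entire past, including the sizes and sources of all flows that have arrived. It may preempt, share, idle and randomize. It does not know future sizes, future arrival times, or how many flows a burst has left. For a scheduler with no steady state, we take \eqref{eq:littleclosed} and \eqref{eq:littlepartly} as definitions, using upper limits of time averages.

\subsection{SRPT remains optimal}

Schrage's theorem \cite{Schrage1968,Smith1978} says that, for fixed arrival times and sizes, SRPT has at every instant completed at least as many flows as any other schedule. In closed loop, earlier completions bring earlier arrivals. This does no harm if sizes are attached to flows in order of arrival, because releasing a flow earlier only enlarges the set of feasible schedules. Righter and Shanthikumar \cite{Righter1992} used this kind of monotonicity to prove extremal properties of first come first served (FCFS) scheduling in networks.

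\begin{theorem}\label{th:opt}
Consider the closed model, or the partly-open model with geometric $K$, with any interval distribution. Every scheduler can be coupled with SRPT so that, at all times, SRPT has completed at least as many flows and, in the partly-open model, has no more bursts in progress. In particular, SRPT minimizes $\EFCT$.
\end{theorem}

The simulations of \cite{Roberts2022} show that PS can beat SRPT when there are two classes of source. Sec.~\ref{sec:variable} shows that the assumption on $K$ cannot simply be dropped, even with one class.

\section{Closed model}\label{sec:closed}

In this section intervals are exponential with rate $a=1/z$. When $k$ flows are present, flows arrive at rate $\lambda_k=(N-k)a$. For the work conserving disciplines considered below, let $\beta$ be the mean number of flows in a busy period. By Wald's identity, this is also the mean duration of a busy period. Idle periods have mean $1/\lambda_0$, so that
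\begin{equation}\label{eq:T}
\frac1\theta=1+\frac{z}{N\beta},\qquad \EFCT=T(\beta):=N-z+\frac z\beta .
\end{equation}
A better scheduler thus has \emph{longer} busy periods. We write $\beta_N$ for the value of $\beta$ under SRPT.

\subsection{PS and FCFS}

Two classical formulas serve as references. PS is insensitive \cite[Ch.~3]{Kelly1979}: for every $F$, its value of $\beta$ is
\[
\beta^{\PS}_N=\sum_{k=0}^{N-1}\binom{N-1}{k}\prod_{j=1}^k ja .
\]
For FCFS with all sizes equal to 1, Tak\'acs' solution of the machine repair problem \cite{Takacs1962} gives
\[
\beta^{\D}_N=\sum_{k=0}^{N-1}\binom{N-1}{k}\prod_{j=1}^k (e^{ja}-1).
\]
Note that $\beta^{\D}_N>\beta^{\PS}_N$ for $N\ge2$.

\subsection{Insensitive bounds for SRPT}

To see which size distributions favor SRPT, suppose a little load is added in the form of rare flows, much larger than all others. Such a flow is served only when the other $N-1$ clients are idle. Each unit of its service therefore brings $(N-1)a\beta_{N-1}$ further flows into the busy period, on average. Adding all the load in this way, on ever larger scales, suggests the recursion
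\begin{equation}\label{eq:tower}
\beta_1^*(a)=1,\qquad \beta^*_N(a)=\exp\Big((N-1)\int_0^a\beta^*_{N-1}(s)\,ds\Big).
\end{equation}
Thus $\beta_2^*=e^a$ and $\beta_3^*=\exp(2(e^a-1))$, and each further client adds a level of exponentiation.

\begin{theorem}\label{th:bounds}
In the closed model with exponential intervals, for all $N$, $a$ and $F$,
\[
\beta^{\D}_N\le\beta_N\le\beta^*_N .
\]
Equivalently, SRPT satisfies $T(\beta_N^*)\le\EFCT\le T(\beta_N^{\D})$. Constant sizes give $\beta_N=\beta_N^{\D}$, and $\sup_F\beta_N=\beta_N^*$. Hence $T(\beta_N^*)$ is the infimum of $\EFCT$ over all schedulers and all size distributions of mean 1.
\end{theorem}

The inequality $\beta_N\ge\beta_N^{\D}$ follows on comparing SRPT, by Theorem \ref{th:opt}, with a discipline that compares a new flow only with the one in service. That discipline and its insensitivity under Poisson arrivals are due to Pechinkin \cite{Pechinkin1983} (see also \cite{Pechinkin2008}). We include a proof of insensitivity for the finite source rates needed here.

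The inequality $\beta_N\le\beta_N^*$ corresponds to the bound of Wierman, Harchol-Balter and Osogami \cite{Wierman2005} for Poisson arrivals at load $\rho$,
\[
\EFCT\ge\psi(\rho):=\frac1\rho\ln\frac1{1-\rho}.
\]
That bound is derived from the formula of Schrage and Miller, which does not apply here. We argue directly on sample paths, using level crossings \cite{Brill1977}.

\subsection{Exact performance of SRPT}

Exact analyses of SRPT for exogenous arrivals \cite{Schrage1966,Schassberger1990,Pechinkin2001} are built on the busy periods of flows of remaining size at most $x$. Larger flows have no effect on those periods. In the closed model, each larger flow silences a client, so their number has to be followed as $x$ increases.

Suppose, as in the analysis of \cite{Roberts2022}, that $F$ has no atoms. Let $x^*\le\infty$ be the upper end of its support and $\Lambda(x)=-\ln\Fb(x)$. Let $e_0,\dots,e_N$ be the unit vectors of $\mathbb R^{N+1}$.

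\begin{theorem}\label{th:exact}
Consider the closed model with exponential intervals and $F$ without atoms. Put $q_N=0$. On $[0,x^*)$, the equations
\begin{align}
dq_k&=\sum_{j>k}(j-k)\,q_{kj}\,(r_j-e_j)\,d\Lambda, &&0\le k<N,\label{eq:q}\\
dr_k&=\sum_{j\ge k}q_{kj}\,r_j\,dx+\sum_{j\ge k}(j-k+1)\,r_{kj}\,(r_j-e_j)\,d\Lambda, &&1\le k\le N,\label{eq:r}
\end{align}
for vectors $q_k=(q_{kj})_{0\le j\le N}$ and $r_k=(r_{kj})_{0\le j\le N}$, with $q_k(0)=\lambda_k(e_{k+1}-e_k)$ and $r_k(0)=e_{k-1}$, have a unique continuous solution. SRPT has $\EFCT=T(\beta_N)$, where
\[
\beta_N=\lim_{x\uparrow x^*}\frac{\sum_j j\,q_{0j}(x)}{\lambda_0\Fb(x)} .
\]
\end{theorem}

When $F$ has a density $f$, these are ordinary differential equations, with $d\Lambda=(f/\Fb)\,dx$.

\subsection{Comparative performance}

Theorem \ref{th:bounds} gives precise content to the observation in \cite{Roberts2022} that SRPT is nearly insensitive in the closed model.
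\begin{itemize}
\item For two clients the bounds coincide: $\EFCT=2-z+ze^{-1/z}$ for every $F$.
\item For three clients and $z=2$, SRPT has $\EFCT$ between $1.546$ and $1.587$ for every $F$, against $1.8$ for PS.
\item For any $N\ge2$, the value $T(\beta_N^{\D})$ is a guarantee that requires only the mean flow size and is strictly better than the performance of PS.
\end{itemize}

Define the \emph{price of fairness} $\Gamma_N$ as the supremum, over all $z>0$, all $F$ and all schedulers, of the ratio of $\EFCT$ under PS to $\EFCT$ under the scheduler.

\begin{corollary}\label{cor:price}
In the closed model with exponential intervals,
\[
\Gamma_N=\sup_{z>0}\frac{T(\beta_N^{\PS})}{T(\beta_N^*)},\qquad\text{and}\qquad
\Gamma_N\sim\frac{\sqrt{8N/\pi}}{\ln N}\quad\text{as }N\to\infty .
\]
\end{corollary}

This asymptotic value is reached at $z=N+\sqrt N/\ln N$, just below saturation. The corollary quantifies the empirical principle of \cite{Schroeder2006} that large scheduling gains in a closed system require many clients.

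\section{Partly-open model}\label{sec:partly}

Under PS, the stationary number of flows on the link is geometric with mean $\rho/(1-\rho)$. The number of inactive bursts is an independent Poisson variable of mean $\rho(1-1/m)z$ \cite[Ch.~3]{Kelly1979}. Hence $\EFCT=1/(1-\rho)$ for all distributions of sizes, intervals and burst lengths.

\subsection{Long bursts}

Roberts and Rossi expect SRPT to approach $1/(1-\rho)$ as bursts lengthen, since concurrent bursts then obtain equal shares on average. But the total rate being shared also matters. While $\ell$ long bursts are in progress, the link behaves like a closed model with $\ell$ clients, and SRPT achieves a higher throughput there than PS. The following theorem justifies this separation of time scales, which is of the kind studied by Courtois \cite{Courtois1977}.

\begin{theorem}\label{th:long}
Let $K$ be geometric and let intervals be exponential with mean $z>0$. Fix $\rho$, $z$ and $F$, and define a probability distribution on $\ell\ge0$ by
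\[
p_\ell=p_0\,\rho^\ell\prod_{i=1}^{\ell}\Big(1+\frac z{i\beta_i}\Big).
\]
Under SRPT,
\[
\lim_{m\to\infty}\EFCT=\frac1\rho\sum_\ell \ell p_\ell-z<\frac1{1-\rho}.
\]
\end{theorem}

Since $\beta_1=1$ and $\beta_2=e^{1/z}$, the limit is
$1+\rho(1+z)(1-z+ze^{-1/z})+O(\rho^2)$ for every $F$. For the value $z=1$ used in \cite{Roberts2022}, this is $1+(2/e)\rho+O(\rho^2)$. In light traffic, SRPT thus removes about a quarter of the queuing delay of PS, even in the limit of long bursts.

\subsection{Highly variable bursts}\label{sec:variable}

Suppose now that the flows of a burst follow each other without a pause. A new flow that meets a long burst is larger than its next $j$ flows with probability about $1/j$, and must then wait for all of them. Its mean delay is therefore at least logarithmic in the length of that burst. Back-to-back flows are studied from a worst-case viewpoint in \cite{Lindermayr2026}. Here sizes remain i.i.d.

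\begin{theorem}\label{th:variable}
Let $z=0$, and let $F$ have no atoms and median $s$. Under SRPT,
\[
\EFCT\ge\frac{\rho s^2}{64m^2}\,\E[K\ln K-K].
\]
In particular, if $\E[K\ln K]=\infty$, then $\EFCT=\infty$ at every load $\rho\in(0,1)$.
\end{theorem}

Bounded bursts already make the ratio to PS arbitrarily large. Fix $\rho$, $F$ and $m>1$, let $K=k$ with probability $(m-1)/(k-1)$ and $K=1$ otherwise, and let $k\to\infty$.

\section{Conclusion}

Feedback from completions to arrivals does not in itself undermine SRPT. With i.i.d.\ sizes, SRPT is optimal for identical permanent clients and for geometric bursts. With exponential intervals, its performance in the closed model is confined between sharp insensitive bounds, and its advantage over PS persists as geometric bursts grow long. Differences between sources are what can make it worse than PS, and for back-to-back flows a difference in burst length alone can make the loss infinite.

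These results concern mean completion times on one link with one size distribution. We have not obtained an exact formula for bursts of finite length, nor an optimal scheduler for several classes of source.

\section*{Appendix A: Optimality}

\noindent\emph{Proof of Theorem \ref{th:opt}.}
Give both systems the same exogenous arrivals, namely the first flows of the clients or bursts. Take independent i.i.d.\ sequences $(S_j)$ and $(Z_k)$. The $j$th flow to arrive has size $S_j$. The $k$th completion causes an arrival $Z_k$ time units later. In the closed model, $Z_k$ is an interval. In the partly-open model, $Z_k=\infty$ with probability $1/m$, which ends the burst, and $Z_k$ is an interval otherwise. Simultaneous events are numbered by a fixed rule. Schedulers do not anticipate and geometric bursts are memoryless, so each system has the correct law.

Let $d_k^*$ and $d_k$ be the $k$th completion times under SRPT and the other scheduler. We show $d_k^*\le d_k$ by induction. Assume $d_i^*\le d_i$ for $i<k$, and $d_k<\infty$.

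Let $I$ be the fixed input whose arrival times are the exogenous ones and the times $d_i+Z_i$, $i<k$, with size $S_j$ given to the $j$th earliest. Define $I^*$ likewise from the $d_i^*$. For each $j$, flow $j$ has the same size in both inputs and arrives no later in $I^*$.

Before $d_k$, the other scheduler receives exactly the input $I$, and it completes $k$ of these flows by $d_k$. Its schedule is also feasible for $I^*$. By Schrage's theorem, SRPT applied to $I^*$ completes $k$ flows by $d_k$. The closed-loop SRPT system coincides with SRPT applied to $I^*$ before $d_k^*$. Hence $d_k^*\le d_k$.

Finally, after $D$ completions the number of finished bursts is $\#\{k\le D:Z_k=\infty\}$, which is nondecreasing in $D$. The claim on $\EFCT$ follows from \eqref{eq:littleclosed} and \eqref{eq:littlepartly}. \eop

\section*{Appendix B: Insensitive bounds}

We prove Theorem \ref{th:bounds} in three parts. Let $n$ be the number of flows present and $u(x)=\int_0^x\Fb(y)\,dy$, so that $u(\infty)=1$. A \emph{cycle} is an idle period and the following busy period. We use the compensation formula: up to a stopping time, the mean number of arrivals of size greater than $y$ that find the state in a set $A$ is
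\[
\Fb(y)\,\E\int\lambda_{n(t)}\,1\{\text{the state at }t\text{ is in }A\}\,dt .
\]

\subsection*{The bound $\beta_N\ge\beta_N^{\D}$}

Pechinkin's discipline keeps flows in a stack with positions $1,\dots,n$ and serves position $n$. An arriving flow is compared with the remaining size of the flow in service. The larger takes position $n$ and the smaller takes position $n+1$.

Let $Y_k$ be the remaining size in position $k$, with $Y_k=0$ if that position is vacant and $Y_0=\infty$. For $k\ge1$, $Y_k$ decreases at unit rate when $n=k$ and never decreases otherwise. It jumps above level $y$ exactly when a flow larger than $y$ arrives and finds either $n=k$ and $Y_k\le y$, or $n=k-1$ and $Y_{k-1}>y$.

Let $\pi_k$ be the mean time in a cycle with $n=k$, and $P_k(x)$ the mean time with $n=k$ and $Y_k\le x$. Thus $\pi_0=1/\lambda_0$ and $P_0=0$. For $k\ge1$, $P_k(x)$ is the integral over $y\in(0,x)$ of the mean number of downcrossings of $y$ by $Y_k$. Equating downcrossings and upcrossings gives
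\begin{equation}\label{eq:stack}
P_k(x)=\int_0^x\Fb(y)\big[\lambda_kP_k(y)+\lambda_{k-1}(\pi_{k-1}-P_{k-1}(y))\big]dy .
\end{equation}
To justify this, first stop the cycle at a fixed time $t$. All terms are then finite, and \eqref{eq:stack} holds with $\le$. Gronwall's inequality gives $\pi_k\le\lambda_{k-1}\pi_{k-1}e^{\lambda_k}$ for every $t$. So the full cycle has finite mean, and equality holds for it.

By induction on $k$, the unique bounded solution of \eqref{eq:stack} is $P_k(x)=\phi_k(u(x))$, where $\phi_0=0$ and, for $k\ge1$,
\[
\phi_k'=\lambda_k\phi_k+\lambda_{k-1}(\pi_{k-1}-\phi_{k-1}),\qquad\phi_k(0)=0,\qquad\pi_k=\phi_k(1).
\]
These equations do not involve $F$. For constant sizes the discipline never preempts, and its queue length is that of FCFS. Its mean busy period is therefore $\beta_N^{\D}$ for every $F$.

The next part shows that $\beta_N$ is finite. Theorem \ref{th:opt} and \eqref{eq:T} then give $\beta_N\ge\beta_N^{\D}$. For constant sizes SRPT never preempts either, so equality holds.

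\subsection*{The bound $\beta_N\le\beta_N^*$}

For $0\le v\le1$, set $c_k(v)=\lambda_k\beta^*_{N-k}(av)$ if $k<N$, and $c_k=0$ if $k\ge N$. By \eqref{eq:tower},
\begin{equation}\label{eq:c}
c_k'=c_kc_{k+1},\qquad c_k(0)=\lambda_k\qquad(0\le k\le N).
\end{equation}
Since $c_k(v)=\lambda_k\exp\int_0^vc_{k+1}$, downward induction gives $c_0\ge c_1\ge\dots\ge c_N=0$.

Describe the SRPT state by the remaining sizes $X_1\ge\dots\ge X_N\ge0$, padded with zeros. An arrival decreases no coordinate. Between arrivals, only $X_n$ decreases, at unit rate. Let $n_y$ be the number of coordinates greater than $y$. Fix $t<\infty$, and let $\tau$ be the minimum of $t$ and the end of the first cycle. Let $\mu(A)$ be the mean time spent in a set $A$ before $\tau$.

An \emph{$x$-box} is a set $B=\{X_i\le b_i\text{ for all }i\}$ with every $b_i\in[x,\infty]$. It is also a $y$-box for $y\le x$. For a $y$-box $B$, define
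\[
\alpha_k(y,B)=\int_{B\cap\{n_y=k\}}\lambda_n\,d\mu,\qquad
H_k(y,B)=\mu(B\cap\{n=n_y=k\}),
\]
\[
\Delta(y,B)=\sum_{k=0}^N\big[\alpha_k(y,B)-c_k(u(y))H_k(y,B)\big].
\]
We shall prove that $\Delta(x,B)\le0$ for all $x$ and all $x$-boxes $B$ simultaneously. Since $n_0=n$, we have $\Delta(0,B)=0$.

\medskip\noindent\emph{A crossing inequality.}
Fix an $x$-box $B$ and $k\ge1$. We have $H_k(y,B)=\mu(B\cap\{n=k,\ X_k>y\})$. This is absolutely continuous in $y$. For almost every $y$, $-\partial_yH_k$ is the mean number of times before $\tau$ that $X_k$ decreases to $y$ with the state in $B$.

Consider such a downcrossing, with $0<y\le x$. Match it to the last preceding jump of $X_k$ from $[0,y]$ to $(y,\infty)$. This matching is injective. The jump is an arrival larger than $y$ that finds $n_y=k-1$.

From that arrival to the downcrossing we have $n\ge k$, so $X_1,\dots,X_{k-1}$ do not decrease. The state found by the arrival therefore has $X_i\le b_i$ for $i<k$. It also has $X_i\le y\le b_i$ for $i\ge k$, so it lies in $B$. The compensation formula gives
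\begin{equation}\label{eq:cross}
-\partial_yH_k(y,B)\le\Fb(y)\,\alpha_{k-1}(y,B)\quad\text{for almost every }y\le x .
\end{equation}

\medskip\noindent\emph{Iteration over boxes.}
Neither $\sum_k\alpha_k(y,B)$ nor $H_0(y,B)$ depends on $y$. Write $c_k$ for $c_k(u(y))$. By \eqref{eq:c} and \eqref{eq:cross},
\[
\partial_y\Delta(y,B)\le\Fb(y)\sum_{k=0}^{N-1}c_{k+1}\big[\alpha_k(y,B)-c_kH_k(y,B)\big].
\]
For $j<N$, the set $B\cap\{n_y\le j\}=B\cap\{X_{j+1}\le y\}$ is again a $y$-box. Its value of $\Delta$ at $y$ is the sum of the above brackets over $k\le j$. Summation by parts therefore yields
\begin{equation}\label{eq:iter}
\partial_y\Delta(y,B)\le\Fb(y)\sum_{j=0}^{N-1}(c_{j+1}-c_{j+2})\,\Delta\big(y,B\cap\{X_{j+1}\le y\}\big).
\end{equation}
The weights $c_{j+1}-c_{j+2}$ are nonnegative, and their sum is at most $C=c_1(1)$. Trivially, $\Delta\le\lambda_0t$ for all levels and boxes. Integrating \eqref{eq:iter} gives, by induction on $i$,
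\[
\Delta(x,B)\le\lambda_0t\,\frac{(Cu(x))^i}{i!}\qquad\text{for all $x$ and all $x$-boxes $B$.}
\]
Hence $\Delta(x,B)\le0$.

Now take $B$ to be the whole state space and let $x\to\infty$. For $k\ge1$, $H_k\to0$, while $H_0\le1/\lambda_0$. The mean number of arrivals up to $\tau$, which is $\sum_k\alpha_k$, is thus at most $c_0(1)/\lambda_0=\beta_N^*(a)$. Letting $t\to\infty$ proves the bound. In particular, SRPT busy periods have finite mean.

\subsection*{Sharpness of $\beta_N^*$}

For a size distribution $G$ of bounded support and any mean, let $\gamma_k(G)$ be $\lambda_k$ times the mean number of flows in an SRPT busy period with $N-k$ clients. This is finite by the previous part, after a change of time unit. Put $\gamma_N=0$.

Let $G$ have mean $v$ and support in $(0,s]$, and fix $\varepsilon>0$. Form $G_\eta$ by replacing each flow, independently with probability $\eta$, by a \emph{giant} of size $v+\varepsilon/\eta$. The mean of $G_\eta$ is $v+\varepsilon$. We claim that, for $k<N$,
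\begin{equation}\label{eq:step}
\liminf_{\eta\to0}\gamma_k(G_\eta)\ge\gamma_k(G)\big(2-e^{-\varepsilon\gamma_{k+1}(G)}\big).
\end{equation}

This is trivial for $k=N-1$. Otherwise, let $J$ be the number of flows in a busy period under $G$ with $N-k$ clients. Let $V$ be the index of the first giant, an independent geometric variable. The busy period under $G_\eta$ contains the first $\min(J,V)$ arrivals, and contains a giant when $V\le J$. We have
\[
\E\min(J,V)\to\E J,\qquad\Pr[V\le J]=\eta\,\E\min(J,V).
\]

From the arrival of the first giant, run the system as if there were no further giants. The giant receives its first $\varepsilon/\eta-s$ units of service exactly when the other clients are all inactive. On the clock of this service, busy periods of those clients start as a Poisson process of rate $\lambda_{k+1}$, and they are i.i.d. Let $J'$ be the total number of flows in these busy periods. Its law does not depend on the state found by the giant. By the law of large numbers, $\eta J'\to\varepsilon\gamma_{k+1}(G)$ in probability.

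The true system agrees with this one until the next giant. Its busy period therefore contains at least $\min(J',V')$ further flows, where $V'$ is an independent copy of $V$. Since
\[
\eta\,\E\min(J',V')=1-\E(1-\eta)^{J'}\to1-e^{-\varepsilon\gamma_{k+1}(G)},
\]
adding the two contributions proves \eqref{eq:step}.

Take $\varepsilon=1/\ell$ and start from constant size $\varepsilon$, for which $\gamma_k\ge\lambda_k$. Applying the construction $\ell-1$ times gives a distribution of mean 1. The right side of \eqref{eq:step} defines a continuous, monotone map of the nonnegative vector $\gamma$. By choosing the successive values of $\eta$ small enough, we make $\gamma$ at least the $(\ell-1)$th iterate of this map from $(\lambda_k)$, up to an arbitrarily small error.

The map has the form $\gamma_k\mapsto\gamma_k+\varepsilon\gamma_k\gamma_{k+1}+O(\varepsilon^2)$, uniformly on bounded sets. It is thus a consistent one-step scheme for \eqref{eq:c}, whose solution is finite on $[0,1]$. The iterate therefore tends to $(c_k(1))$ as $\ell\to\infty$, and $\sup_F\beta_N\ge c_0(1)/\lambda_0=\beta_N^*$. The last assertion of Theorem \ref{th:bounds} follows from Theorem \ref{th:opt}. \eop

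\section*{Appendix C: Exact performance}

\noindent\emph{Proof of Theorem \ref{th:exact}.}
An \emph{$x$-period} runs until no flow of remaining size at most $x$ is present. It ends almost surely, since a time $Nx$ without arrivals suffices. Flows larger than $x$ are not served during it and affect it only through their number. Consequently, given its course, the flows that arrive during it and remain at its end have independent sizes, with law $F$ conditioned to exceed $x$.

Call a flow \emph{inert} if it is treated as having infinite size. Let $r_k(x)$ be the distribution of the number of flows, inert ones included, left by an $x$-period that starts with one flow of size $x$ and $k-1$ inert flows. For $k<N$, let $\sigma_k(x)$ be the same distribution when the period starts with one flow drawn from $F$ and $k$ inert flows. That period is void if the drawn size exceeds $x$. Put $q_k=\lambda_k(\sigma_k-e_k)$. The stated initial values hold.

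Raise the threshold from $x$ to $x+\delta<x^*$. Put $h=\Lambda(x+\delta)-\Lambda(x)$ and $\varepsilon=\delta+h$. A flow known to exceed $x$ lies in $(x,x+\delta]$ with probability $1-e^{-h}=h+O(\varepsilon^2)$. Implied constants depend only on $N$ and $a$.

The $(x+\delta)$-period defining $\sigma_k(x+\delta)$ begins with an $x$-period. Suppose this leaves $j$ flows, of which $j-k$ are not inert. If none lies in $(x,x+\delta]$, the longer period also ends. Two or more do so with probability $O(\varepsilon^2)$, and exactly one does with probability $(j-k)h+O(\varepsilon^2)$.

In the last case, except with conditional probability $O(\varepsilon)$, that flow is served down to $x$ before any arrival, and opens an $x$-period that leaves no flow in $(x,x+\delta]$. The outcome then has law $r_j$ instead of $e_j$, up to $O(\varepsilon)$. Hence
\[
\sigma_k(x+\delta)=\sigma_k+h\sum_{j>k}(j-k)\sigma_{kj}(r_j-e_j)+O(\varepsilon^2),
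\]
with the right side evaluated at $x$.

For $r_k(x+\delta)$, consider the first $\delta$ time units. With probability $1-\lambda_k\delta+O(\delta^2)$ there is no arrival. An $x$-period then starts, and the preceding argument applies with $k-1$ inert flows.

Otherwise, the first arrival opens an $x$-period, possibly void, during which the initial flow acts as a $k$th inert flow. This leaves $j$ flows with probability $\sigma_{kj}$. Except with conditional probability $O(\varepsilon)$, the initial flow is then served down to $x$ and opens a final $x$-period, whose outcome has law $r_j$. Since $\lambda_k(\sum_j\sigma_{kj}r_j-r_k)=\sum_{j\ge k}q_{kj}r_j$, we obtain
\[
r_k(x+\delta)=r_k+\delta\sum_{j\ge k}q_{kj}r_j+h\sum_{j\ge k}(j-k+1)r_{kj}(r_j-e_j)+O(\varepsilon^2).
\]
This also holds for $k=N$, where no arrival is possible.

As $\Lambda$ is continuous, summing these increments over ever finer partitions gives \eqref{eq:q} and \eqref{eq:r} in integral form. Their right sides are polynomial, so uniqueness follows from Gronwall's inequality for the measure $dx+d\Lambda$.

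Finally, let $J(x)$ count the arrivals, the first included, in the $x$-period opened by an arrival at an empty link. The flows left are precisely the arrivals larger than $x$. Whether there is an $i$th arrival does not depend on its size, so $\sum_jj\sigma_{0j}(x)=\Fb(x)\E J(x)$. As $x\uparrow x^*$, $J(x)$ increases to the number of flows in the busy period. Monotone convergence completes the proof. \eop

\section*{Appendix D: Price of fairness}

\noindent\emph{Proof of Corollary \ref{cor:price}.}
The formula for $\Gamma_N$ follows from Theorem \ref{th:bounds} and the insensitivity of PS. Write $T^*(z)=T(\beta_N^*)$ and $T^{\PS}(z)=T(\beta_N^{\PS})$, and let $N\ge2$.

\medskip\noindent\emph{Estimates for $T^*$.}
Put $w_M(s)=1/(M\beta_M^*(s))$. Then $w_1=1$, $w_M(0)=1/M$, and $(\ln w_M)'=-1/w_{M-1}$ for $M\ge2$. Also
\[
T^*/z=Nw_N(a)-1+Na .
\]
The derivative of the right side in $a$ is $N(1-w_N/w_{N-1})$, which is nonnegative because $c_0\ge c_1$. So $T^*(z)/z$ is nonincreasing in $z$.

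We claim that, for $z>N$ and $\eta=z/(z-N)^2=a/(1-Na)^2$,
\begin{equation}\label{eq:psi}
(1-2\eta)\,\psi\big((N-1)/z\big)\le T^*(z)\le\psi\big((N-1)/z\big).
\end{equation}
For $0<\kappa\le1$, $1\le M\le N$ and $0\le s\le a$, let
\[
t_M(s)=\kappa\int_0^s\frac{dv}{1-(M-1)v},\qquad W_M(s)=\frac{1+t_M(s)}M-s>0 .
\]
For $M\ge2$, put $g=1-(M-1)s$ and $d=(M-1)(t_M-t_{M-1})\ge0$. Direct calculation gives
\[
M\Big(W_M'+\frac{W_M}{W_{M-1}}\Big)=\frac\kappa g-\frac{1+t_{M-1}-d}{g+t_{M-1}} .
\]
For $\kappa=1$ this is nonnegative, as $g\le1$. Thus $(\ln W_M)'\ge-1/W_{M-1}$. Since $W_1=1$ and $W_M(0)=1/M$, induction gives $W_M\ge w_M$.

The lower bound in \eqref{eq:psi} is trivial unless $\kappa=1-2\eta$ is positive. For that $\kappa$, we have $t_{M-1}\le a/(1-Na)\le\eta g$ and $d\le Na^2/(1-Na)^2\le\eta$. The last fraction above is then at least $(1-\eta)/((1+\eta)g)\ge\kappa/g$. Since $W_1\le1$, induction now gives $W_M\le w_M$. In both cases $z(NW_N(a)-1+Na)=\kappa\psi((N-1)a)$, which proves \eqref{eq:psi}.

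\medskip\noindent\emph{Estimates for $T^{\PS}$.}
Let $Y$ be Poisson with mean $z$. Then $1/\beta_N^{\PS}=\Pr[Y=N-1\mid Y<N]$, and $T^{\PS}(z)=\E[N-Y\mid Y<N]$. The first quantity increases with $z$ and the second decreases. Using the first for $z\le N$ and the second for $z\ge N$, we get
\[
T^{\PS}(z)\le(N-z)^++T^{\PS}(N)\le T^*(z)+T^{\PS}(N).
\]
By the central limit theorem, $T^{\PS}(z)\sim\sqrt{2N/\pi}$ whenever $z-N=o(\sqrt N)$. For $z>N$, successive conditional probabilities of $N-Y$ have ratio at most $N/z$. Comparison with a geometric variable gives $T^{\PS}(z)\le z/(z-N)$.

\medskip\noindent\emph{The ratio.}
At $z=N+\sqrt N/\ln N$, \eqref{eq:psi} gives $T^*\le(\frac12+o(1))\ln N$. Therefore $\Gamma_N\ge(1-o(1))\sqrt{8N/\pi}/\ln N$.

For the converse, let $z_1=N+\sqrt N\ln N$. If $z\ge z_1$, the ratio is at most $1+\sqrt N/\ln N$, because $T^*\ge1$. This is below the claimed value for large $N$.

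If $N-\sqrt N\le z\le z_1$, then $T^*(z)\ge(z/z_1)T^*(z_1)\ge(\frac12-o(1))\ln N$ by \eqref{eq:psi}. If $z<N-\sqrt N$, then $T^*(z)\ge\sqrt N$. Uniformly for $z\le z_1$, the ratio is thus at most
\[
1+\frac{T^{\PS}(N)}{T^*(z)}\le(1+o(1))\frac{\sqrt{8N/\pi}}{\ln N}.
\]
This proves the corollary. \eop

\section*{Appendix E: Partly-open model}

\noindent\emph{Proof of Theorem \ref{th:long}.}
By Theorem \ref{th:opt}, SRPT returns to $L=0$ no later than PS, so it has a stationary regime. We work in that regime. The same theorem shows that $L$ is stochastically smaller than the sum of a geometric variable of mean $\rho/(1-\rho)$ and an independent Poisson variable of mean $\rho z$. It is therefore uniformly integrable as $m$ varies.

Keep the notation $a$, $n$, $u$ and $X_k$ used above. Let $\theta_\ell=(1+z/(\ell\beta_\ell))^{-1}$ be the SRPT throughput of the closed model with $\ell$ clients. To establish the limit, it suffices to prove that, for each $\ell\ge1$,
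\begin{equation}\label{eq:balance}
\rho\Pr[L=\ell-1]-\theta_\ell\Pr[L=\ell]\to0 .
\end{equation}
Indeed, every limit law of $L$ is then $(p_\ell)$, and \eqref{eq:littlepartly} applies.

Each completion ends a burst with probability $1/m$. Balancing the transitions of $L$ between $\ell-1$ and $\ell$ shows that completions made while $L=\ell$ have rate $\rho\Pr[L=\ell-1]$. During a sojourn of $L$ at $\ell$, the number of completions differs by at most $\ell$ from the number of intervals that end. Changes of $L$ have rate $2\rho/m$. The left side of \eqref{eq:balance} is therefore $\E[\xi]+O(1/m)$, where
\[
\xi=(a(\ell-n)-\theta_\ell)\,1\{L=\ell\}
\]
is bounded. We show $\E[\xi]\to0$ in three steps. Fix $\varepsilon>0$.

\medskip\noindent i) \emph{There is an $x$ such that $\Pr[L=\ell,\ X_1>x]\le\varepsilon$ for all $m$.}
Suppose $L=\ell$, $X_{k+1}\le y$ and $X_k>y'+1$, with $y'\ge y$. Put $h=\ell y+1$. With probability at least $e^{-(\ell a+1)h}$, no flow arrives in the next $h$ time units. The link then spends at least one of them serving remaining sizes greater than $y'$. The stationary fraction of time so spent is $\rho(1-u(y'))$. Hence
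\[
\Pr[L=\ell,\ X_{k+1}\le y,\ X_k>y'+1]\le he^{(\ell a+1)h}(1-u(y')),
\]
which is at most $\varepsilon/\ell$ for large $y'$. Start from $X_{\ell+1}=0$ on $\{L=\ell\}$ and choose thresholds in turn for $k=\ell,\dots,1$. A union bound gives the claim.

\medskip\noindent ii) \emph{The link soon empties.}
From a state with $L=\ell$ and $X_1\le x$, the link empties within time $\ell x$ with probability at least $\omega=e^{-(\ell a+1)\ell x}$. Inspect the system at times $i\ell x$, $0\le i<I$. By Markov's inequality, the probability that more than half the inspections find $L=\ell$ and $X_1>x$ is at most $2\varepsilon$. By the Markov property at the other inspections,
\[
\Pr[L=\ell\text{ and }n>0\text{ throughout }[0,I\ell x]]\le2\varepsilon+(1-\omega)^{I/2}.
\]
Choose $I$, independent of $m$, so that this is at most $3\varepsilon$.

\medskip\noindent iii) \emph{Averaging.}
By stationarity, $\E[\xi]$ is the mean of the time average of $\xi$ over $[0,t]$. The probability that $L$ changes in this window is at most $2\rho t/m$. If $L$ stays at a value other than $\ell$, the average is zero.

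From the first instant at which the link is empty with $L=\ell$, and until $L$ changes, the system coincides with a closed model of $\ell$ clients started empty. In that model, the time average of $a(\ell-n)$ tends almost surely to $\theta_\ell$. Using ii), and letting first $m$ and then $t$ tend to infinity, we get $\limsup_m|\E[\xi]|\le3\varepsilon\sup|\xi|$. This proves \eqref{eq:balance}.

\medskip
It remains to prove the strict inequality. Define $p^{\PS}$ as $p$, with $\beta_i^{\PS}$ in place of $\beta_i$. Writing $G_i=\sum_{j\le i}z^j/j!$, we have $1+z/(i\beta_i^{\PS})=G_i/G_{i-1}$. So $p^{\PS}_\ell\propto\rho^\ell G_\ell$, which has mean $\rho/(1-\rho)+\rho z$. By Theorem \ref{th:bounds}, $\beta_i>\beta_i^{\PS}$ for $i\ge2$, with equality for $i=1$. The ratio $p_\ell/p^{\PS}_\ell$ is thus nonincreasing and not constant, and $p$ has a strictly smaller mean. \eop

\bigskip
\noindent\emph{Proof of Theorem \ref{th:variable}.}
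With $z=0$, whole bursts are the customers of a work conserving M/G/1 queue of load $\rho$. Its cycles have finite mean.

Consider a burst with sizes $S_1,\dots,S_K$, and indices $i,j\ge1$ with $i+j\le K$. Put $M=\max(S_i,\dots,S_{i+j})$. Suppose another burst arrives while flow $i$ is in service, and its first flow is larger than $M$. That flow receives no service until flow $i+j$ completes. Charge it the time $S_{i+j}$ spent serving flow $i+j$.

Only one flow is in service when a burst arrives. The charges to any given flow therefore correspond to disjoint parts of its FCT.

Given $K$ and $S_1,\dots,S_K$, flow $i$ is in service for a total time $S_i$. The mean number of arrivals charged for the pair $(i,j)$ is thus $\nu S_i\Fb(M)$. Sum over pairs and over the bursts in a cycle. Wald's identity and the renewal reward theorem give
\[
m\,\EFCT\ge\nu\sum_{j\ge1}\E[(K-j)^+]\;\E\big[S_1S_{j+1}\Fb(\max(S_1,\dots,S_{j+1}))\big].
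\]
The last expectation is at least $s^2$ times the probability that $S_1>s$, $S_{j+1}>s$, and an independent size exceeds all of $S_1,\dots,S_{j+1}$. As $F$ has no atoms, that probability is
\[
\int_{1/2}^1v^{j-1}(v-\tfrac12)^2\,dv\ge\frac1{16}\int_{3/4}^1v^{j-1}\,dv\ge\frac1{64j}.
\]
Finally, $\sum_{j\ge1}(K-j)^+/j\ge K\ln K-K$ and $\nu=\rho/m$. \eop

\end{document}
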